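# Multilabel reductions: how close can I get to both precision and recall?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel classifiers are often trained through a reduction to binary or multiclass problems, and judged by *precision@k* and *recall@k*. Menon et al. [2019] proved that each of five standard reductions is consistent for one of these measures, and that optimality for both is impossible in general. In this paper, we determine exactly how much must be given up. Regrets $\alpha$ for precision and $\beta$ for recall can be guaranteed together if and only if $\sqrt{\alpha/U}+\sqrt{\beta/V}\ge1$, for explicit constants $U,V$. The five reductions lie at the two endpoints of this curve, and a softmax loss with a *random* normalisation attains every other point. Weighting examples by their number of labels cannot keep the two regrets optimally balanced for all $k$ at once, but a randomly shifted maximum of two standard scorers can. This lowers the larger of the two worst-case regrets from $1$ to the optimal value $1/4$, simultaneously for every $k$. Both new reductions come with surrogate regret bounds.

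## 1 Introduction

In multilabel classification, an instance may have several relevant labels, as when a query matches several documents. A common approach is to learn one score per label through a binary or multiclass loss, and return the $k$ labels with the highest scores. Standard examples are the one-versus-all (OVA) and pick-all-labels (PAL) reductions, their normalised versions (OVA-N, PAL-N), and the pick-one-label (POL) reduction.

What these reductions optimise is known. Wydmuch et al. [2018] showed that OVA is consistent for precision@$k$, while POL is not. Menon et al. [2019] proved a dichotomy: OVA and PAL are consistent for precision@$k$, the other three are consistent for recall@$k$, and no reduction is optimal for both on all distributions. Wang et al. [2024] revisited this incompatibility in the presence of ties, and proposed a measure intended to bridge the two. Pu et al. [2026] studied the transfer of regret between measures, but in a setting where precision and recall have the same optimal scorers. To our knowledge, two questions have remained open. How small can *both* regrets be made? And which reductions achieve this?

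| Method | Tuned to $k$ | One scorer for all $k$ | Analysis |
|---|---|---|---|
| OVA, PAL, OVA-N, PAL-N, POL | $1$ | $1$ | Corollary 4 |
| Best fixed weighting by label count | $1/2$ | $1$ | Propositions 5, 9 |
| Best random weighting by label count | $1/4$ | $1/2$ | Propositions 6, 9 |
| Best randomised scorer of any kind | $1/4$ | $1/4$ | Theorems 1, 10 |

Table 1: The larger of the precision@$k$ and recall@$k$ regrets, in the worst case over distributions, $k$, and the number of labels. Every entry is an exact supremum.

Our main result replaces the dichotomy by the exact region of achievable regrets. Its two endpoints correspond to the guarantees of Menon et al. [2019], and their impossibility result says that it excludes the origin. Our contributions are as follows (see also Table 1):

(1) we characterise this region, both in general and when the number of relevant labels is bounded (Theorem 1);

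(2) we give a randomly normalised PAL reduction that attains its boundary, and show that fixed weightings reach only the endpoints (Propositions 5, 6 and 8);

(3) we show that, in the limit of many labels, a single ranking attains the optimal trade-off at every $k$ (Theorem 10, Proposition 11).

Mixing objectives is not itself new. Schultheis et al. [2023] combine precision with macro-averaged measures, and Devanur and Gopi [2024] rank under a concave function of two objectives. Random weights are used to explore Pareto fronts [Paria et al., 2019, Golovin and Zhang, 2020]. What is new here is the exact minimax trade-off between precision and recall, and the reductions that attain it. All proofs are in Appendix A.

## 2 Background and notation

We first fix the two measures, and then the family of reductions.

### 2.1 Multilabel classification

Let $\mathcal X$ be an instance space, and let there be $L\ge3$ labels. We identify $y\in\{0,1\}^L$ with its set of relevant labels, which has size $|y|$. For $2\le s\le L$, let $\mathcal P_s$ be the set of distributions of $(x,y)$ with $1\le|y|\le s$ almost surely. The setting of Menon et al. [2019] is $\mathcal P_L$.

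For a scorer $f\colon\mathcal X\to\mathbb R^L$, let $\mathrm{Top}_k(f(x))$ be its $k$ highest scoring labels, with ties resolved in favour of smaller indices. Define

$$\mathrm{Prec@}k(f)\doteq\mathbb E\,\frac{|y\cap\mathrm{Top}_k(f(x))|}{k},\qquad \mathrm{Rec@}k(f)\doteq\mathbb E\,\frac{|y\cap\mathrm{Top}_k(f(x))|}{|y|}.$$

Write $v(S)\doteq\sum_{i\in S}v_i$ for a vector $v$, and put

$$p_i(x)\doteq\mathbb E[y_i\mid x],\qquad r_i(x)\doteq\mathbb E\big[y_i/|y|\;\big|\;x\big].$$

Note that $r_i\le p_i$. By linearity of expectation [Menon et al., 2019, Lemmas 1 and 3],

$$k\cdot\mathrm{Prec@}k(f)=\mathbb E_x\,p(\mathrm{Top}_k(f(x))),\qquad \mathrm{Rec@}k(f)=\mathbb E_x\,r(\mathrm{Top}_k(f(x))).\tag{1}$$

Thus the scorer $p$ maximises precision, and the scorer $r$ maximises recall. The *regrets* of $f$ are

$$\mathrm{reg}(f;\mathrm P@k)\doteq\mathrm{Prec@}k(p)-\mathrm{Prec@}k(f),\qquad \mathrm{reg}(f;\mathrm R@k)\doteq\mathrm{Rec@}k(r)-\mathrm{Rec@}k(f).$$

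For a loss $\ell$, we write $\mathrm{reg}(f;\ell)$ for the excess of the risk of $f$ over the infimal risk.

A *randomised* scorer also depends on a seed that is independent of $(x,y)$, and all its measures are averaged over the seed. The seed may be redrawn for each instance.

### 2.2 Multilabel reductions

Let $\sigma$ denote the softmax. Given a weight function $w\colon[L]\to(0,\infty)$, consider the loss

$$\ell_w(y,f)\doteq-w(|y|)\sum_{i\in[L]}y_i\log\sigma_i(f).$$

Its conditional risk is smallest when $\sigma(f)$ is proportional to

$$\mu^w(x)\doteq\mathbb E[w(|y|)\,y\mid x],$$

which we call the *optimal scorer* of $\ell_w$.

The PAL loss $\ell_{\rm PAL}$ has $w\equiv1$ and $\mu^w=p$. The PAL-N loss $\ell_{\rm PAL-N}$ has $w(j)=1/j$ and $\mu^w=r$, and POL has the same risk. With a strictly proper binary loss, the optimal scorers of OVA and OVA-N are $p$ and $r$ respectively [Menon et al., 2019, Corollary 7]. The family $\mu^w$ therefore covers all five reductions.

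## 3 The trade-off between precision and recall@$k$

The conflict between the two measures is governed by a single number $\kappa$. For $1\le k<L$ and $2\le s\le L$, define

$$m\doteq\min\{k,L-k,s\},\qquad n\doteq\min\{s,L-m\},\qquad \kappa\doteq\frac{n(m+1)}{n+m},$$

$$U\doteq\frac{\kappa-1}{k},\qquad V\doteq\frac{\kappa-1}{\kappa}.\tag{2}$$

Since $n\ge2$, we have $1<\kappa<m+1$, and so $U,V\in(0,1)$. In §3 and §4 we assume that $2k\le L$ or $k\le s$. This is automatic when $s=L$.

**Theorem 1.** *For $\alpha,\beta\ge0$, the following are equivalent.*

*(i) For every distribution in $\mathcal P_s$, some randomised scorer $f$ has $\mathrm{reg}(f;\mathrm P@k)\le\alpha$ and $\mathrm{reg}(f;\mathrm R@k)\le\beta$.*

*(ii) $\sqrt{\alpha/U}+\sqrt{\beta/V}\ge1$.*

*In particular,*

$$\sup_{\mathbb P\in\mathcal P_s}\ \inf_f\ \max\{\mathrm{reg}(f;\mathrm P@k),\ \mathrm{reg}(f;\mathrm R@k)\}=\frac{\kappa-1}{(\sqrt k+\sqrt\kappa)^2}.\tag{3}$$

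We call the curve $\{(\tau^2U,(1-\tau)^2V):\tau\in[0,1]\}$ the *frontier*. When $s=L\to\infty$ with $k$ fixed, we have $U\to1$ and $V\to k/(k+1)$. The value (3) then tends to

$$\gamma_k\doteq\frac{k}{(\sqrt k+\sqrt{k+1})^2},$$

which increases from $\gamma_1=3-2\sqrt2$ towards $1/4$.

The theorem rests on two lemmas. The first limits how strongly the measures can disagree about any pair of scorers.

**Lemma 2.** *For every distribution in $\mathcal P_s$ and all scorers $f,g$,*

$$\frac{\mathrm{Prec@}k(f)-\mathrm{Prec@}k(g)}{U}+\frac{\mathrm{Rec@}k(g)-\mathrm{Rec@}k(f)}{V}\le1.$$

The second gives distributions on which this disagreement is as large as possible. They extend the three-label example of Menon et al. [2019, Corollary 4].

**Lemma 3.** *For each $t\in[0,1]$ there is a distribution $\mathbb P_t\in\mathcal P_s$ such that every randomised scorer $f$ satisfies, for some $\pi\in[0,1]$,*

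$$\mathrm{reg}(f;\mathrm P@k)\ge\pi tU,\qquad \mathrm{reg}(f;\mathrm R@k)\ge(1-\pi)(1-t)V.$$

The constants $U$ and $V$ are exactly the worst-case costs of using a standard reduction for the wrong measure.

**Corollary 4.** *We have $\sup_{\mathcal P_s}\mathrm{reg}(r;\mathrm P@k)=U$ and $\sup_{\mathcal P_s}\mathrm{reg}(p;\mathrm R@k)=V$.*

For example, take $k=1$, $s=4$ and $L\ge5$. The normalised reductions can lose $0.6$ in precision, and the unnormalised ones can lose $0.375$ in recall. By (3), both losses can be kept below $0.117$.

## 4 Reductions that attain the trade-off

We now look for losses whose optimal scorers lie on the frontier. For $c>0$ and $\xi\in[0,1]$, consider

$$\ell^\xi\doteq(1-\xi)\cdot\ell_{\rm PAL}+\xi c\cdot\ell_{\rm PAL-N},\qquad\text{with optimal scorer}\quad f^\xi\doteq(1-\xi)\,p+\xi c\,r.\tag{4}$$

This is the convex loss $\ell_w$ with $w(j)=1-\xi+\xi c/j$.

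### 4.1 Multilabel reductions: fixed weights

Among fixed weight functions, the family (4) is optimal. However, it attains only the chord between the endpoints of the frontier.

**Proposition 5.** *There is a weight function $w$ with $\mathrm{reg}(\mu^w;\mathrm P@k)\le\alpha$ and $\mathrm{reg}(\mu^w;\mathrm R@k)\le\beta$ on all of $\mathcal P_s$, where $\alpha,\beta\ge0$, if and only if $\alpha/U+\beta/V\ge1$. With $c=\kappa$, the regrets of $f^\xi$ are at most $\xi U$ and $(1-\xi)V$.*

### 4.2 Multilabel reductions: random weights

The *randomly normalised* reduction (PAL-R) draws $\xi$ uniformly from $[0,1]$ and uses the loss $\ell^\xi$. Write $f_{\rm R}$ for the resulting randomised scorer $f^\xi$.

**Proposition 6.** *Pick any $c>0$ and any distribution in $\mathcal P_s$. Let $a_1\doteq k\cdot\mathrm{reg}(r;\mathrm P@k)$ and $b_0\doteq c\cdot\mathrm{reg}(p;\mathrm R@k)$. Then, with $0/0=0$,*

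$$k\cdot\mathrm{reg}(f_{\rm R};\mathrm P@k)=c\cdot\mathrm{reg}(f_{\rm R};\mathrm R@k)\le\frac{a_1b_0}{a_1+b_0}.\tag{5}$$

*Consequently, for $\tau\doteq\sqrt c/(\sqrt c+\sqrt\kappa)$,*

$$\mathrm{reg}(f_{\rm R};\mathrm P@k)\le\tau^2U,\qquad \mathrm{reg}(f_{\rm R};\mathrm R@k)\le(1-\tau)^2V.$$

As $c$ varies, PAL-R traces the whole frontier between its endpoints, and $c=k$ attains (3). The loss does not involve $s$. Hence one choice of $c$ is on the frontier for every $s$ at once.

When the optimal values are small, relative guarantees are more informative. These follow from (5) as well.

**Corollary 7.** *Pick a distribution in $\mathcal P_s$, and let $c=k\cdot\mathrm{Prec@}k(p)/\mathrm{Rec@}k(r)$. Then $f_{\rm R}$ attains at least a fraction $\frac12(1+s^{-1/2})$ of both the optimal precision and the optimal recall.*

*If $L\ge k+\max\{k,s\}$, no larger fraction can be guaranteed on $\mathcal P_s$, and neither $p$ nor $r$ guarantees a fraction above $1/s$.*

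### 4.3 Multilabel reductions: regret bounds

Approximate minimisation of the PAL-R risk suffices to approach the frontier.

**Proposition 8.** *In the setting of Proposition 6, let $\hat f$ use a scorer $\hat f^\xi$ when the seed is $\xi$. Put $\varepsilon\doteq\mathbb E_\xi\,\mathrm{reg}(\hat f^\xi;\ell^\xi)$ and $\eta\doteq\sqrt{2\max\{s,c\}\,\varepsilon}$. Then*

$$\mathrm{reg}(\hat f;\mathrm P@k)\le\tau^2U+2\sqrt{\eta/k},\qquad \mathrm{reg}(\hat f;\mathrm R@k)\le(1-\tau)^2V+2\sqrt{\eta/c}.$$

One may draw $\xi$ once before training. Alternatively, one may give $\xi$ to a single model as an input, as in loss-conditional training [Dosovitskiy and Djolonga, 2020].

## 5 Optimal scorers for every $k$

A useful feature of the five standard reductions is that one scorer serves every $k$. PAL-R stays on the frontier as $k$ varies, but its position $\tau$ moves with $\kappa$. We now ask whether this position can be held fixed. Throughout this section, $s=L$.

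### 5.1 Multilabel reductions: the limits of weighting

No weighting by label count can do so, even a random one.

**Proposition 9.** *Let $K\doteq\lfloor L/2\rfloor$. Let $w$ be a random weight function such that $\mathrm{reg}(\mu^w;\mathrm P@1)\le\alpha$ and $\mathrm{reg}(\mu^w;\mathrm R@K)\le\beta$ on all of $\mathcal P_L$. Then $\alpha+\beta\ge1-2/\sqrt K$. If $w$ is deterministic, then $\max\{\alpha,\beta\}\ge1-2/\sqrt K$.*

For large $L$, no random weighting therefore improves in the worst case on a coin flip between PAL and PAL-N.

### 5.2 Multilabel reductions: the shifted maximum

A nonlinear combination of two standard reductions avoids this obstruction. Let $\hat p(x)$ be the label probabilities of an OVA model, with regret $\varepsilon_1$ under the log-loss summed over labels. Let $\hat r(x)$ be the softmax output of a PAL-N or POL model, with regret $\varepsilon_2$ under $\ell_{\rm PAL-N}$. Given $\tau\in[0,1]$, define the *shifted maximum*

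$$f_{{\rm SM},i}(x)\doteq\max\{\hat p_i(x)-\xi,\ \hat r_i(x)\},\qquad \xi\sim\mathrm{Uniform}[2\tau-1,\,2\tau],\tag{6}$$

where all labels share the same $\xi$.

**Theorem 10.** *For every distribution in $\mathcal P_L$, and simultaneously for all $k\in[L]$,*

$$\begin{aligned}\mathrm{reg}(f_{\rm SM};\mathrm P@k)&\le\tau^2+3(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}),\\ \mathrm{reg}(f_{\rm SM};\mathrm R@k)&\le(1-\tau)^2\,\frac{k}{k+1}+3(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2}).\end{aligned}$$

At $\tau=0$, the scorer (6) ranks by $\hat p$, and we recover consistency for precision. At $\tau=1$, it ranks by $\hat r$, and we recover consistency for recall. At $\tau=1/2$, both leading terms are at most $1/4$.

For each $k$, the leading terms are the limit of the frontier as $L\to\infty$. By Theorem 1, neither can be lowered uniformly in $L$ without raising the other, even by a scorer that knows $k$ and the distribution. The constant in the error term does not depend on $k$ or $L$.

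### 5.3 Extensions and further considerations

We close the analysis with two extensions.

**Varying the trade-off with $k$, and deterministic scorers.** One may choose a different point of the limiting frontier for each $k$, subject only to monotonicity. Moreover, dispensing with randomness costs at most $1/k$.

**Proposition 11.** *Let $\alpha_k,\beta_k\ge0$ satisfy $\sqrt{\alpha_k}+\sqrt{(1+1/k)\beta_k}\ge1$ for $k\in[L]$, with $k\alpha_k$ and $\beta_k$ nondecreasing in $k$. There is a randomised scorer $f$, depending on $x$ and the distribution only through $(p(x),r(x))$, such that*

$$\mathrm{reg}(f;\mathrm P@k)\le\alpha_k\quad\text{and}\quad\mathrm{reg}(f;\mathrm R@k)\le\beta_k$$

*for all $k$ and all distributions in $\mathcal P_L$. A deterministic scorer achieves the same with $\alpha_k+1/k$ in place of $\alpha_k$.*

In particular, one randomised ranking has both regrets at most $\gamma_k$ for every $k$.

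**Other normalisations.** For a fixed $k$, the constant $1/4$ covers many more measures. Given $\omega\colon\{0,1\}^L\to[0,1]$, let

$$M_\omega(f)\doteq\mathbb E\left[\omega(y)\,\frac{|y\cap\mathrm{Top}_k(f(x))|}{\min\{k,|y|\}}\right].$$

This family includes precision@$k$, recall@$k$, and every instance-wise F-measure at $k$. Let $\Theta_k\doteq\{\theta\in[0,1]^L:\sum_i\theta_i=k\}$, which is the convex hull of the indicators of $k$-sets. On $\Theta_k$, define the convex loss

$$\ell_{\rm SQ}(y,\theta)\doteq\left(1-\frac{\langle\theta,y\rangle}{\min\{k,|y|\}}\right)^2.$$

**Proposition 12.** *Let $\theta\colon\mathcal X\to\Theta_k$, and let $f$ return a random $k$-set with inclusion probabilities $\theta(x)$. For every distribution in $\mathcal P_L$ and every $\omega$,*

$$\sup_gM_\omega(g)-M_\omega(f)\le\tfrac14+\sqrt{\mathrm{reg}(\theta;\ell_{\rm SQ})}.$$

By Theorem 1, no smaller constant holds for all $k$ and $L$. The proof is an additive analogue of the first-order argument that places the Nash welfare optimum in the core [Fain et al., 2016].

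## 6 Conclusion and future work

We have determined which pairs of precision and recall regrets can be guaranteed together. The standard reductions occupy the endpoints of the frontier, and random normalisation attains the rest. A shifted maximum of two standard scorers keeps both regrets within the optimal constant $1/4$ for every $k$.

Our guarantees for all $k$ are sharp as $s=L\to\infty$. For finite $L$ and $s$, we do not know whether one ranking can always hold the same $\tau$ on the exact frontier at every $k$. The trade-off within restricted classes of scorers also remains to be studied.

## References

A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

N. R. Devanur and S. Gopi. Ranking with multiple objectives. arXiv:2410.12139, 2024.

A. Dosovitskiy and J. Djolonga. You only train once: loss-conditional training of deep networks. In *ICLR*, 2020.

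B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In *WINE*, 2016.

D. Golovin and Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. In *ICML*, 2020.

A. K. Menon, A. S. Rawat, S. J. Reddi, and S. Kumar. Multilabel reductions: what is my loss optimising? In *NeurIPS*, 2019.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. In *UAI*, 2019.

Y. Pu, D. Lian, and E. Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.

E. Schultheis, M. Wydmuch, W. Kotłowski, R. Babbar, and K. Dembczyński. Generalized test utilities for long-tail performance in extreme multi-label classification. In *NeurIPS*, 2023.

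A. Singh and T. Joachims. Fairness of exposure in rankings. In *KDD*, 2018.

Z. Wang, Q. Xu, Z. Yang, P. Wen, Y. He, X. Cao, and Q. Huang. Top-K pairwise ranking: bridging the gap among ranking-based measures for multi-label classification. arXiv:2407.06709, 2024.

M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, and K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In *NeurIPS*, 2018.

## A Proofs of results in the body

We use two elementary inequalities. First, for $v,\hat v\in\mathbb R^L$,

$$\max_{|S|=k}v(S)-v(\mathrm{Top}_k(\hat v))\le\min\{\|v-\hat v\|_1,\ 2k\|v-\hat v\|_\infty\}.\tag{7}$$

Indeed, for $T=\mathrm{Top}_k(\hat v)$ we have $v(S)-v(T)\le(v-\hat v)(S\setminus T)+(\hat v-v)(T\setminus S)$. This is the usual plug-in argument [Wydmuch et al., 2018, Theorem 2].

Second, for every $x$, every label $o$, and every $\nu\in[0,1]^L$ with $D\doteq\sum_i\nu_i$,

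$$D\,r_o\ge\langle\nu,r\rangle+p_o-1.\tag{8}$$

This is the conditional expectation of $Dy_o/|y|\ge\langle\nu,y\rangle/|y|+y_o-1$. When $y_o=0$, that inequality says $\langle\nu,y\rangle\le|y|$. When $y_o=1$, it says $\langle\nu,y\rangle\le D$.

*Proof of Theorem 1.* We use Lemma 3 and Proposition 6, whose proofs do not depend on this theorem.

Suppose (ii) holds. Pick $\tau\in[0,1]$ with $\tau^2U\le\alpha$ and $(1-\tau)^2V\le\beta$. If $\tau=0$, use the scorer $p$, and if $\tau=1$, use $r$. In both cases, Lemma 2 with $(f,g)=(p,r)$ bounds the other regret. Otherwise, apply Proposition 6 with $c=\kappa\tau^2/(1-\tau)^2$.

For the converse, apply Lemma 3 with $t=\tau$, and split according to whether $\pi\ge\tau$. On $\mathbb P_\tau$, every randomised scorer satisfies

$$\mathrm{reg}(f;\mathrm P@k)\ge\tau^2U\quad\text{or}\quad\mathrm{reg}(f;\mathrm R@k)\ge(1-\tau)^2V.$$

If (ii) fails, some $\tau\in(0,1)$ has $\alpha<\tau^2U$ and $\beta<(1-\tau)^2V$, and so (i) fails.

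Finally, at $\tau=\sqrt k/(\sqrt k+\sqrt\kappa)$, both $\tau^2U$ and $(1-\tau)^2V$ equal the right side of (3). $\square$

*Proof of Lemma 2.* Fix $k$-sets $S,T$ and a label vector with $1\le|y|\le s$. Put $\delta\doteq|y\cap S|-|y\cap T|$. It suffices to show

$$\delta-\kappa\,\delta/|y|\le\kappa-1.\tag{9}$$

The lemma then follows by setting $S=\mathrm{Top}_k(f(x))$ and $T=\mathrm{Top}_k(g(x))$, taking expectations, and dividing by $\kappa-1$.

The case $\delta=0$ is trivial. If $\delta\le-1$, the left side of (9) is $\kappa|\delta|/|y|-|\delta|$, which is at most $\kappa-1$ because $1\le|\delta|\le|y|$.

Now let $\delta\ge1$, and put $\phi(\delta,z)\doteq z(\delta+1)/(z+\delta)$. Then (9) says that $\phi(\delta,|y|)\le\kappa=\phi(m,n)$. We have $\delta\le\min\{|S\setminus T|,|y|\}\le m$. Also, $|T\setminus y|=k-|y\cap T|\ge\delta$, so $|y|\le\min\{s,L-\delta\}$.

The function $\phi$ increases in $z$. Both $\phi(\delta,s)$ and $\phi(\delta,L-\delta)=(\delta+1)(L-\delta)/L$ are nondecreasing over the integers $1\le\delta\le L/2$. Since $m\le L/2$,

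$$\phi(\delta,|y|)\le\min\{\phi(\delta,s),\phi(\delta,L-\delta)\}\le\min\{\phi(m,s),\phi(m,L-m)\}=\phi(m,n).\qquad\square$$

*Proof of Lemma 3.* Put $d\doteq\min\{k,L-k\}$. Our standing assumption leaves three cases:

- if $2k\le L$ and $s\le k$, then $d=k$ and $m=n=s$;
- if $2k\le L$ and $s>k$, then $d=m=k$ and $k\le n\le L-k$;
- if $2k>L$ and $s\ge k$, then $d=m=L-k$ and $n=k$.

In each case, $d+\max\{k,n\}\le L$ and $n/\max\{k,n\}=m/d$.

Take disjoint label sets $A,B$ with $|A|=d$ and $|B|=\max\{k,n\}$, and a single instance $x$. With probability $q$, let $y$ be a uniformly random singleton of $A$. Otherwise, let $y$ be a uniformly random $n$-subset of $B$. The values of $p$ and $r$ on the two blocks are

$$p_A=r_A=\frac qd,\qquad p_B=\frac{(1-q)m}{d},\qquad r_B=\frac{p_B}{n},\tag{10}$$

and both vanish elsewhere. We have

$$d(p_B-p_A)+\kappa\,d(r_A-r_B)=\kappa-1.$$

Indeed, the left side is affine in $q$. It equals $\kappa-1$ at $q=1$, and $m(1-\kappa/n)=m(n-1)/(n+m)=\kappa-1$ at $q=0$.

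Define $\mathbb P_t$ by $q=(m-t(\kappa-1))/(m+1)$, which lies in $(0,1)$. Then $d(p_B-p_A)=t(\kappa-1)=tkU$, and hence $d(r_A-r_B)=(1-t)V$.

Some $k$-set has $p$-value $kp_B$, and some $k$-set has $r$-value $dr_A+(k-d)r_B$. A $k$-set $S$ with $|S\cap A|=j$ satisfies

$$p(S)\le jp_A+(k-j)p_B,\qquad r(S)\le jr_A+(k-j)r_B.$$

Its precision and recall regrets are therefore at least $(j/d)\,tU$ and $(1-j/d)(1-t)V$. Take $\pi\doteq\mathbb E|\mathrm{Top}_k(f(x))\cap A|/d$. $\square$

*Proof of Corollary 4.* Lemma 2 with $(f,g)=(p,r)$ gives both upper bounds. The scorer $r$ has zero recall regret, and $p$ has zero precision regret. Theorem 1 with $\beta=0$, and then with $\alpha=0$, gives the lower bounds. $\square$

*Proof of Proposition 5.* Let $c=\kappa$. By (1) and (2), $f^\xi$ maximises $(1-\xi)\,\mathrm{Prec@}k/U+\xi\,\mathrm{Rec@}k/V$. Put $z\doteq\mathrm{reg}(f^\xi;\mathrm P@k)/U$. Comparing $f^\xi$ with $p$, and then applying Lemma 2 to $(p,f^\xi)$, gives

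$$(1-\xi)z\le\xi\,\frac{\mathrm{Rec@}k(f^\xi)-\mathrm{Rec@}k(p)}{V}\le\xi(1-z).$$

Thus $z\le\xi$. For $z'\doteq\mathrm{reg}(f^\xi;\mathrm R@k)/V$, comparing with $r$ and applying Lemma 2 to $(f^\xi,r)$ gives $\xi z'\le(1-\xi)(1-z')$. Thus $z'\le1-\xi$. This proves sufficiency.

Now suppose $\alpha/U+\beta/V<1$, and fix $w$. Under $\mathbb P_t$, the scorer $\mu^w$ equals $w(1)p_A$ on $A$, equals $w(n)p_B$ on $B$, and vanishes elsewhere. The first two values are positive, and they coincide for at most one $t$. Choose any other $t\in(\alpha/U,\,1-\beta/V)$.

If $A$ scores higher, then $\pi=1$ in Lemma 3, and the precision regret is at least $tU>\alpha$. If $B$ scores higher, then $\pi=0$, and the recall regret is at least $(1-t)V>\beta$. $\square$

*Proof of Proposition 6.* Write $a(f)\doteq k\cdot\mathrm{reg}(f;\mathrm P@k)\in[0,k]$ and $b(f)\doteq c\cdot\mathrm{reg}(f;\mathrm R@k)\in[0,c]$. Define

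$$F(\xi)\doteq\min_f\{(1-\xi)\,a(f)+\xi\,b(f)\}.$$

By (1), the minimum is attained at $f^\xi$. Being a minimum of affine functions with bounded slopes, $F$ is Lipschitz. Also, $F(0)=F(1)=0$.

We apply the standard envelope argument [Milgrom and Segal, 2002]. The affine function belonging to $f^\xi$ touches $F$ from above at $\xi$. Hence $F'(\xi)=b(f^\xi)-a(f^\xi)$ for almost every $\xi$, and so

$$a(f^\xi)=F(\xi)-\xi F'(\xi),\qquad b(f^\xi)=F(\xi)+(1-\xi)F'(\xi).$$

Integration by parts gives

$$\int_0^1a(f^\xi)\,d\xi=2\int_0^1F(\xi)\,d\xi=\int_0^1b(f^\xi)\,d\xi.$$

The scorers $p$ and $r$ show that $F(\xi)\le\min\{\xi b_0,(1-\xi)a_1\}$. The area under this tent is $\frac12a_1b_0/(a_1+b_0)$, which proves (5).

For every real $\tau$, we have $a_1b_0/(a_1+b_0)\le\tau^2a_1+(1-\tau)^2b_0$. Our choice of $\tau$ satisfies $(1-\tau)^2c=\tau^2\kappa$. Therefore

$$\frac{a_1b_0}{a_1+b_0}\le\tau^2\big(k\cdot\mathrm{reg}(r;\mathrm P@k)+\kappa\cdot\mathrm{reg}(p;\mathrm R@k)\big)\le\tau^2(\kappa-1),$$

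where the last step is Lemma 2 for $(p,r)$. Dividing by $k$ gives $\tau^2U$, and dividing by $c$ gives $(1-\tau)^2V$. $\square$

*Proof of Corollary 7.* Put

$$u\doteq1-\frac{\mathrm{Prec@}k(r)}{\mathrm{Prec@}k(p)},\qquad v\doteq1-\frac{\mathrm{Rec@}k(p)}{\mathrm{Rec@}k(r)}.$$

Divide (5) by $k\cdot\mathrm{Prec@}k(p)=c\cdot\mathrm{Rec@}k(r)$. This shows that both relative regrets of $f_{\rm R}$ are at most $uv/(u+v)\le(u+v)/4$.

Every scorer satisfies $\mathrm{Rec@}k\le k\cdot\mathrm{Prec@}k\le s\cdot\mathrm{Rec@}k$. Hence $(1-u)(1-v)\ge1/s$, and the AM–GM inequality gives $u+v\le2(1-s^{-1/2})$. This proves the first claim.

If $L\ge k+\max\{k,s\}$, the construction (10) has $d=k$ and $n=s$. For any $\rho\in(1,s)$, we can choose $q$ so that $p_B/p_A=\rho$, and then $r_B/r_A=\rho/s$. With $\pi$ as in the proof of Lemma 3, a scorer attains at most the fractions

$$\pi/\rho+1-\pi\qquad\text{and}\qquad\pi+(1-\pi)\rho/s$$

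of the optimal precision and recall. At $\rho=\sqrt s$, these sum to $1+s^{-1/2}$. For the scorer $p$, which has $\pi=0$, let $\rho\downarrow1$. For the scorer $r$, which has $\pi=1$, let $\rho\uparrow s$. $\square$

*Proof of Proposition 8.* Keep $a,b,F$ from the proof of Proposition 6, and put

$$e(\xi)\doteq(1-\xi)\,a(\hat f^\xi)+\xi\,b(\hat f^\xi)-F(\xi)\ge0.$$

Fix $x$ and $\xi$. Let $\mu\doteq f^\xi(x)$ and $Z\doteq\sum_i\mu_i\le\max\{s,c\}$, and write $\hat\sigma\doteq\sigma(\hat f^\xi(x))$. The conditional regret under $\ell^\xi$ is $Z\cdot\mathrm{KL}(\mu/Z\,\|\,\hat\sigma)$. By (7) and Pinsker's inequality,

$$\max_{|S|=k}\mu(S)-\mu(\mathrm{Top}_k(\hat\sigma))\le\|\mu-Z\hat\sigma\|_1\le\sqrt{2Z\cdot Z\,\mathrm{KL}(\mu/Z\,\|\,\hat\sigma)}.$$

By (1), the expectation of the left side over $x$ is $e(\xi)$. Jensen's inequality then gives $\mathbb E_\xi\,e(\xi)\le\eta$.

For $\xi,\xi'\in[0,1]$, put $\Delta_a\doteq a(\hat f^\xi)-a(f^{\xi'})$ and $\Delta_b\doteq b(\hat f^\xi)-b(f^{\xi'})$. The definitions of $F(\xi)$ and $F(\xi')$ give

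$$(1-\xi)\Delta_a+\xi\Delta_b\le e(\xi),\qquad(1-\xi')\Delta_a+\xi'\Delta_b\ge0.$$

Eliminating $\Delta_b$ yields $(\xi'-\xi)\Delta_a\le\xi'e(\xi)\le e(\xi)$. Eliminating $\Delta_a$ yields $(\xi-\xi')\Delta_b\le(1-\xi')e(\xi)\le e(\xi)$.

Let $h\in(0,1)$. Use $\xi'=\xi+h$ when $\xi\le1-h$, and the bound $a\le k$ otherwise. This gives

$$\mathbb E_\xi\,a(\hat f^\xi)\le\mathbb E_\xi\,a(f^\xi)+\eta/h+kh.$$

The same inequality is trivial for $h\ge1$. Optimising over $h>0$ makes the excess $2\sqrt{k\eta}$. Using $\xi'=\xi-h$ likewise gives an excess of $2\sqrt{c\eta}$ for $b$. Now divide by $k$ and $c$ respectively, and apply Proposition 6. $\square$

*Proof of Proposition 9.* Put $\delta\doteq K^{-1/2}$. We may assume $\delta<1/2$. Take disjoint $K$-sets $A,B$, and let $\mathcal E$ be the event $w(K)\le\delta\,w(1)$.

First, let $y$ be a fixed singleton $\{i\}\subset A$ with probability $\delta$, and let $y=B$ otherwise. On $\mathcal E$ we have $\delta\,w(1)>(1-\delta)w(K)$, so $\mu^w$ ranks $i$ first. Hence $\alpha\ge(1-2\delta)\Pr(\mathcal E)$.

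Second, let $y=B$ with probability $\delta$, and let $y$ be a uniformly random singleton of $A$ otherwise. Off $\mathcal E$ we have $\delta\,w(K)>w(1)/K$, so $\mathrm{Top}_K(\mu^w)=B$. This set has recall $\delta$, whereas $A$ has recall $1-\delta$. Hence $\beta\ge(1-2\delta)(1-\Pr(\mathcal E))$.

Adding the two bounds proves the first claim. For deterministic $w$ we have $\Pr(\mathcal E)\in\{0,1\}$, which proves the second. $\square$

*Proof of Theorem 10.* Fix $x$ and $k$. Put $e_P\doteq\|\hat p-p\|_\infty$ and $e_R\doteq\|\hat r-r\|_1$, and let $S_\xi$ be the top-$k$ set of (6). We show that, for arbitrary real vectors $\hat p,\hat r$,

$$\max_{|S|=k}p(S)-\mathbb E_\xi\,p(S_\xi)\le k\tau^2+3ke_P+e_R,\tag{11}$$

$$\max_{|S|=k}r(S)-\mathbb E_\xi\,r(S_\xi)\le(1-\tau)^2\frac k{k+1}+e_P+2e_R.\tag{12}$$

These suffice. By Pinsker's inequality, the conditional OVA regret is at least $2e_P^2$, and the conditional PAL-N regret $\mathrm{KL}(r\|\hat r)$ is at least $e_R^2/2$. Hence $\mathbb E_xe_P\le\sqrt{\varepsilon_1/2}$ and $\mathbb E_xe_R\le\sqrt{2\varepsilon_2}$, and the theorem follows by averaging over $x$.

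**Removing ties.** Subtract $i\epsilon$ from both $\hat p_i$ and $\hat r_i$. For all small $\epsilon>0$, each of the two vectors then has distinct entries. For each fixed $\xi$, the set $S_\xi$ is unchanged once $\epsilon$ is small enough, by our tie-breaking rule. By dominated convergence, it suffices to prove (11) and (12) when each of $\hat p,\hat r$ has distinct entries.

**The sequence of exchanges.** Let $\xi$ increase over all of $\mathbb R$. Consider labels $i,j$ with $\hat p_i>\hat p_j$. If $\hat r_i>\hat r_j$, then $i$ always scores above $j$. If $\hat r_i<\hat r_j$, then $i$ scores above $j$ for $\xi<\hat p_i-\hat r_j$, and below $j$ for $\xi>\hat p_i-\hat r_j$. At the crossing, both scores equal $\hat r_j$.

No three labels can share a score, since two of them would share a value of $\hat p$ or of $\hat r$. Thus $S_\xi$ moves from $S_-\doteq\mathrm{Top}_k(\hat p)$ to $S_+\doteq\mathrm{Top}_k(\hat r)$ by single exchanges, at times $\xi_1<\dots<\xi_D$. At time $\xi_j$, a label $i_j$ enters and a label $o_j$ leaves, where

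$$\xi_j=\hat p_{o_j}-\hat r_{i_j}.$$

The $k$th largest score at that time is $\hat r_{i_j}$. All scores are nonincreasing in $\xi$, so

$$\hat r_{i_1}\ge\dots\ge\hat r_{i_D}.\tag{13}$$

A label that enters never leaves again. Indeed, any label $l$ that overtakes $i_j$ has $\hat r_l>\hat r_{i_j}$, and does so at time $\hat p_{i_j}-\hat r_l<\hat p_{o_j}-\hat r_{i_j}=\xi_j$. Hence $N\doteq\{i_1,\dots,i_D\}$ consists of $D$ distinct members of $S_+$, and $D\le k$.

For real $z$, the seed satisfies $\Pr(\xi>z)\le(2\tau-z)_+$ and $\Pr(\xi<z)\le(z+1-2\tau)_+$. Consequently,

$$z\Pr(\xi>z)\le\tau^2,\qquad(1-z)\Pr(\xi<z)\le(1-\tau)^2.\tag{14}$$

**Precision bound.** Since $p\ge r$,

$$p_{o_j}-p_{i_j}\le p_{o_j}-r_{i_j}\le\xi_j+e_P+|\hat r_{i_j}-r_{i_j}|.$$

Summing over the exchanges that precede $\xi$, and using (14),

$$p(S_-)-\mathbb E_\xi\,p(S_\xi)=\sum_{j=1}^D(p_{o_j}-p_{i_j})\Pr(\xi>\xi_j)\le k\tau^2+ke_P+e_R.$$

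By (7), $p(S_-)$ is within $2ke_P$ of the maximum. This proves (11).

**Recall bound.** Fix $\xi\notin\{\xi_1,\dots,\xi_D\}$, and let $J\doteq\{j:\xi_j>\xi\}$. Applying (8) to the indicator of $N$ gives $(D+1)r_{o_j}\ge r(N)+p_{o_j}-1$. Therefore

$$(D+1)\big(r(S_+)-r(S_\xi)\big)=(D+1)\sum_{j\in J}(r_{i_j}-r_{o_j})\le\sum_{j\in J}\big[(D+1)r_{i_j}-r(N)+1-p_{o_j}\big].$$

On the right, each coordinate of $r$ has a coefficient of absolute value at most $D$, and there are at most $D$ terms involving $p$. Replacing $(p,r)$ by $(\hat p,\hat r)$ thus changes the sum by at most $D(e_P+e_R)$. After this replacement, the sum equals

$$\sum_{j\in J}\big[D\,\hat r_{i_j}-\hat r(N)\big]+\sum_{j\in J}(1-\xi_j).$$

The first sum is nonpositive by (13), because $J$ is a final segment of $\{1,\dots,D\}$. Averaging over $\xi$ and using (14),

$$\begin{aligned}r(S_+)-\mathbb E_\xi\,r(S_\xi)&\le\frac1{D+1}\sum_{j=1}^D(1-\xi_j)\Pr(\xi<\xi_j)+e_P+e_R\\&\le(1-\tau)^2\frac{k}{k+1}+e_P+e_R.\end{aligned}$$

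By (7), $r(S_+)$ is within $e_R$ of the maximum. This proves (12). $\square$

*Proof of Proposition 11.* We use a filling process in the style of Bogomolnaia and Moulin [2001], and convert it to a random ranking as in Singh and Joachims [2018].

Fix $x$. Order the labels once by decreasing $p$ and once by decreasing $r$, and give each label capacity one. To *$p$-fill* an amount is to pour it continuously into the first label of the $p$-order that is not yet full. Define *$r$-filling* likewise.

A *state at time $k$* is a vector $\theta=\theta^P+\theta^R\in\Theta_k$ reached from zero by finitely many fillings, where $\theta^P$ and $\theta^R$ record the two kinds. Put

$$a(\theta)\doteq\max_{|S|=k}p(S)-\langle\theta,p\rangle\ge0,\qquad b(\theta)\doteq\max_{|S|=k}r(S)-\langle\theta,r\rangle\ge0.$$

**A bound for all states.** We claim that every state at time $k\in[L]$ satisfies

$$\sqrt{a(\theta)/k}+\sqrt{(1+1/k)\,b(\theta)}\le1.\tag{15}$$

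This is trivial for $k=L$. Otherwise, let $u$ and $v$ be the largest values of $p$ and of $r$ among labels that are not full, so that $0\le v\le u\le1$. If $\theta^P_i>0$, then $p_i\ge u$. If $\theta^R_i>0$, then $p_i\ge r_i\ge v$. Let $t\doteq\sum_i\theta^P_i/k$.

Every $k$-set has $p(S)\le ku+\sum_i(p_i-u)_+$, and all labels with $p_i>u$ are full. Hence

$$a(\theta)\le\sum_i\theta_i(u-p_i)_+\le(1-t)\,k\,(u-v).\tag{16}$$

Next, let $A$ be the first $k$ labels of the $r$-order. Since the total amount poured is $k$, the vector $\theta^R$ is supported on $A$. Thus

$$j\doteq\sum_{i\in A}(1-\theta_i)=\sum_{o\notin A}\theta_o\le tk.$$

If $j=0$, then $b(\theta)=0$, and (16) gives (15). Otherwise, put $\bar v\doteq j^{-1}\sum_{i\in A}(1-\theta_i)r_i\le v$. Let $\nu_i\doteq(1-\theta_i)+\theta_i^R$ for $i\in A$, and $\nu_i\doteq0$ elsewhere. Then $\nu\in[0,1]^L$ has sum $D=j+(1-t)k$, and $\langle\nu,r\rangle\ge D\bar v$.

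Any $o\notin A$ with $\theta_o>0$ has $p_o\ge u$, so (8) gives $D(\bar v-r_o)\le1-u$. Adding $\bar v-r_o\le v$ gives $(D+1)(\bar v-r_o)\le1-u+v$. Since $j\le tk$, we obtain

$$b(\theta)=\sum_{o\notin A}\theta_o(\bar v-r_o)\le\frac{j\,(1-u+v)}{j+(1-t)k+1}\le\frac{tk}{k+1}(1-u+v).\tag{17}$$

Let $z\doteq u-v\in[0,1]$. By (16) and (17), the left side of (15) is at most $\sqrt{(1-t)z}+\sqrt{t(1-z)}$. This is at most $1$ by the Cauchy–Schwarz inequality.

**The randomised scorer.** A unit of $p$-filling from time $k-1$ to time $k$ does not increase $a$. Indeed, it pours only into the first $k$ labels of the $p$-order, while the maximum in $a$ grows by the $k$th largest value of $p$. Likewise, a unit of $r$-filling does not increase $b$.

We build states $\theta^{(k)}$ with $a\le k\alpha_k$ and $b\le\beta_k$ by induction, starting from $\theta^{(0)}=0$, where $a=b=0$. For $\lambda\in[0,1]$, obtain $\theta(\lambda)$ from $\theta^{(k-1)}$ by $p$-filling $1-\lambda$ and then $r$-filling $\lambda$. This state is continuous in $\lambda$. By the previous paragraph and the monotonicity assumptions, $a(\theta(0))\le k\alpha_k$ and $b(\theta(1))\le\beta_k$.

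If $b(\theta(0))\le\beta_k$, take $\theta^{(k)}=\theta(0)$. Otherwise, take $\theta^{(k)}=\theta(\lambda)$ for the least $\lambda$ with $b(\theta(\lambda))=\beta_k$. In that case, (15) and the hypothesis on $(\alpha_k,\beta_k)$ give $a(\theta^{(k)})\le k\alpha_k$.

The increments $\theta^{(k)}-\theta^{(k-1)}$, for $k\in[L]$, are the rows of a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, this matrix is a mixture of permutation matrices. The corresponding random ranking places label $i$ in its top $k$ with probability $\theta^{(k)}_i$. Averaging over $x$ proves the first claim.

**The deterministic scorer.** Take $\theta^{(k)}=\theta(0)$ if $b(\theta(0))\le\beta_k$, and $\theta^{(k)}=\theta(1)$ otherwise. The states are now indicators of nested sets, so they define a ranking, and $b\le\beta_k$ holds as before.

We show that $a\le k\alpha_k+1$ by induction. In the first case, $a$ does not increase. In the second, (15) gives $a(\theta(0))\le k\alpha_k$. Since $\theta(1)$ differs from $\theta(0)$ by the exchange of one label, $a(\theta(1))\le k\alpha_k+1$. $\square$

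*Proof of Proposition 12.* Fix $x$, and take all expectations conditionally on it. Let $\theta^*$ minimise the conditional risk over $\Theta_k$, and let $\theta'$ be the indicator of any $k$-set. Write $H,H^*,H'\in[0,1]$ for the values of $\langle\cdot,y\rangle/\min\{k,|y|\}$ at $\theta(x),\theta^*,\theta'$.

First-order optimality of $\theta^*$ gives $\mathbb E[(1-H^*)(H'-H^*)]\le0$, and the same holds with $H$ in place of $H'$. Since $(H'-H^*)_+\le H'(1-H^*)$,

$$\mathbb E(H'-H^*)_+\le\mathbb E[H'(1-H^*)]\le\mathbb E[H^*(1-H^*)]\le\tfrac14.$$

The conditional regret of $\theta(x)$ is

$$\varepsilon(x)=\mathbb E(H-H^*)^2-2\,\mathbb E[(1-H^*)(H-H^*)]\ge\mathbb E(H-H^*)^2.$$

As $0\le\omega\le1$, it follows that

$$\mathbb E[\omega(y)(H'-H)]\le\mathbb E(H'-H^*)_++\mathbb E|H-H^*|\le\tfrac14+\sqrt{\varepsilon(x)}.$$

Take $\theta'$ to be the indicator of $\mathrm{Top}_k(g(x))$, average over $x$, and apply Jensen's inequality. $\square$
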